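# Efficient doubly robust inference for convex nuisance models in the Gaussian partially linear model: a necessary and sufficient condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when efficient doubly robust inference is possible for the effect of a continuous exposure. We work in the partially linear model with fixed covariates, Gaussian errors of unknown variance, and nuisance functions of bounded mean square. The outcome and treatment models may be any convex sets. We obtain the following results: 1) an efficient interval that is valid when either model holds exists if and only if each model separately supports an efficient interval; 2) this happens if and only if both models have local Gaussian width $o(\sqrt n)$ at radius one, which permits nuisance rates far slower than $n^{-1/4}$; 3) the interval is centered at the midpoint of a horizontal chord of a penalized least squares profile, and needs no sample splitting; 4) under known bounds on the variances, a variant has guaranteed coverage at every sample size. We also treat confounder selection among $e^K$ symmetric convex models, under known bounds on the parameters. If $W_K$ is the largest local width at radius $\sqrt K$ of a hull of five models, and $K+W_K$ is small relative to $\sqrt{nK}$, a doubly robust estimator has error of order $n^{-1/2}+(K+W_K)/n$. This rate is sharp for the least favorable orientation of any such model that contains a vector of length $\sqrt K$.

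## 1 Introduction

An observational study of an exposure ($T$) and an outcome ($Y$) must adjust for covariates ($\boldsymbol X$), and it can do so by modeling either the outcome or the exposure. Doubly robust estimators use both models and are consistent if one is right. Their usual confidence intervals need more: both models must be right, and the product of the two estimation errors must be $o(n^{-1/2})$. In this paper we ask what is needed for an interval to be efficient and to survive the complete failure of either model. We answer this for every pair of convex models in the Gaussian partially linear setting.

The product condition underlies double selection (Belloni *et al.*, 2014) and double machine learning (Chernozhukov *et al.*, 2018). Our starting point is Antonelli & Dominici (2018), later developed in Antonelli *et al.* (2022). They combined spike and slab priors with splines and Gaussian processes, aiming at doubly robust intervals that cover in small samples. Their theorem gives the product of the two contraction rates when both models hold, and only the rate of the correct model otherwise.

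Several authors have obtained inference from one correct model. Benkeser *et al.* (2017) and van der Laan *et al.* (2024) require that model to be estimated faster than $n^{-1/4}$, along with conditions on the other fit. Tan (2020) treated sparse generalized linear models whose misspecified limit is also sparse. Shah & Bühlmann (2023) gave tests that are valid if either of two regressions is linear. Liu *et al.* (2023) allowed either nuisance function to be arbitrary if the other has sparsity $o(\sqrt n/\log p)$. For general classes, Gu *et al.* (2026) and Gu (2026) reduced the contribution of the stochastic error to its square, given knowledge of which model is more accurate. Hu & Simchi-Levi (2026) proved these bounds sharp for the worst class of a given complexity. A particular class can be much easier, as linear sieves show (Donald & Newey, 1994).

Theory for individual classes exists when the outcome model is trusted. Linear estimators are nearly optimal over any convex outcome model (Donoho, 1994; Armstrong *et al.*, 2020), and they are closely related to balancing weights (Athey *et al.*, 2018; Hirshberg & Wager, 2021). These guarantees do not cover a wrong outcome model. To our knowledge, no necessary and sufficient condition for doubly robust inference was available for general convex models.

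Our main result, Theorem 1, gives such a condition for efficient inference. It implies that an analyst who could make efficient inference from either convex model alone need not know which one is right. The estimator rests on a reflection symmetry of the errors. Theorem 2 gives finite sample intervals under known variance bounds, and the minimax rate when the two models are the same symmetric convex set. Theorem 3 covers finite unions of symmetric convex sets, the structure that spike and slab priors create, under a smallness condition on their widths.

## 2 A doubly robust midpoint estimator

We observe $(Y_i,T_i,\boldsymbol X_i)$ for $i=1,\dots,n$ and condition on the covariates, whose dimension and values are unrestricted. Under the stable unit treatment value assumption and ignorability, the coefficient $\theta$ below is the causal effect of a unit increase in exposure.

### 2.1 Modeling framework

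In vector form, we assume

$$Y=\theta T+f+\varepsilon,\qquad T=g+\nu,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_n),\quad \nu\sim\mathcal N(0,\tau^2I_n),\tag{1}$$

with $\varepsilon$ and $\nu$ independent. The unknown vectors $f,g\in\mathbb R^n$ hold the values of the two nuisance functions at the covariates. This is the continuous treatment model of Antonelli & Dominici (2018) with a linear exposure effect, except that we do not impose additivity.

We write $U=Y-\theta T=f+\varepsilon$, which is independent of $T$. The Euclidean norm is $|\cdot|$, its unit ball is $\mathbb B$, and $\xi$ denotes a standard Gaussian vector. The support function of a set $A$ is $H_A(x)=\sup_{h\in A}\langle x,h\rangle$.

### 2.2 Convex model specification

The outcome model states that $f\in F$ and the treatment model that $g\in G$, where $F$ and $G$ are nonempty compact convex subsets of $\mathbb R^n$. Examples include bounded subsets of spline spaces, balls in the reproducing kernel space of a Gaussian process, $\ell_1$ balls, and additive models with bounded monotone components. We measure their size by the local Gaussian width

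$$W(F,r)=\sup_{f_0\in F}E\,\sup\{\langle\xi,f-f_0\rangle: f\in F,\ |f-f_0|\le r\}.\tag{2}$$

Always $W(F,r)\le r\sqrt n$. If $F=-F$, convexity shows that the outer supremum is attained at $f_0=0$.

### 2.3 Estimation of treatment effects

Let $C$ be the convex hull of $\pm F$ and $\pm G$, with gauge $\|h\|_C=\inf\{a>0:h\in aC\}$. Put $b=n^{1/4}\{1+W(C,1)\}^{1/2}$, which involves no unknown parameter. The set $\mathcal W=\{w:H_C(w)\le b\}$ consists of the weights that balance both models to tolerance $b$. Define

$$\Phi(x)=\min_h\left\{\tfrac12|x-h|^2+b\|h\|_C\right\}=\max_{w\in\mathcal W}\left\{\langle w,x\rangle-\tfrac12|w|^2\right\}.\tag{3}$$

This function is even and convex. Its gradient $w(x)$ is the projection of $x$ onto $\mathcal W$, and is also the residual of the penalized fit.

Penalized least squares would minimize the profile $\ell(t)=\Phi(Y-tT)$. We instead take $\hat\theta$ to be any solution of

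$$\ell(\hat\theta-1)=\ell(\hat\theta+1),\tag{4}$$

that is, the midpoint of a horizontal chord of length two. A solution exists almost surely, and bisection finds it because $\ell$ is convex and coercive. The standard error is

$$\hat s=\frac{|w(T)|\;|w(Y-\hat\theta T)|}{\sqrt n\,\langle T,w(T)\rangle}.\tag{5}$$

To see why this works, note that at the true $\theta$, Equation 4 compares $\Phi(T+U)$ with $\Phi(T-U)$. Adding an element of $C$ to the argument changes $\Phi$ by at most $b$. If $f\in F$, we may therefore delete $f$, and the remaining difference is an odd function of $\varepsilon$, whatever $g$ is. If $g\in G$, we may delete $g$ and obtain an odd function of $\nu$, whatever $f$ is. In both cases the overfitting in the two terms cancels in expectation.

Comparing the size of a sum with that of a difference is an old device. It defines isosceles orthogonality in normed spaces (James, 1945) and the robust covariance of Gnanadesikan & Kettenring (1972). We have not seen it used to obtain double robustness.

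## 3 Efficient inference for the treatment effect

### 3.1 Notation and assumptions

The models and all parameters may change with $n$. We assume that $F$ and $G$ lie in a ball of radius $O(\sqrt n)$ about the origin. A sequence of parameters is *regular* if $\theta$, $|f|^2/n$ and $|g|^2/n$ are bounded, and $\sigma$ and $\tau$ are bounded away from zero and infinity. Fix $\alpha\in(0,1)$ and let $z$ be the upper $\alpha/2$ normal quantile.

*Validity:* an interval is valid under a condition if its limiting coverage is at least $1-\alpha$ along every regular sequence satisfying that condition.

*Efficiency:* an interval is efficient if, along every regular sequence with $f\in F$ and $g\in G$, its endpoints are

$$\theta+\frac{\langle\nu,\varepsilon\rangle}{n\tau^2}\pm\frac{z\sigma}{\tau\sqrt n}+o_P(n^{-1/2}).\tag{6}$$

Thus an efficient interval matches the usual oracle interval when both models are right.

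### 3.2 Main result

**Theorem 1:** *Assume Equation 1, and let $F$ and $G$ be compact convex models as in Section 3.1. The following are equivalent.*

1. *Some efficient interval is valid when $f\in F$, and some efficient interval is valid when $g\in G$.*
2. *A single efficient interval is valid when $f\in F$ or $g\in G$.*
3. *$W(F,1)=o(\sqrt n)$ and $W(G,1)=o(\sqrt n)$.*

*When they hold, $\hat\theta\pm z\hat s$ is efficient, and $(\hat\theta-\theta)/\hat s\Rightarrow\mathcal N(0,1)$ with $\hat s=O_P(n^{-1/2})$ along every regular sequence with $f\in F$ or $g\in G$.*

The proof is in Appendix A. The misspecified function needs only a bounded mean square. It need not be smooth or sparse, and its fitted values need not converge.

The usual $n^{-1/4}$ condition on a model asks that $W(F,\rho)\le\rho^2$ for some $1\le\rho=o(n^{1/4})$. This implies the width condition in statement 3, but it is much stronger. Statement 3 asks only that the width be small compared with its trivial upper bound. Section 6 exhibits a polynomial gap between the two in an additive model.

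The condition involves the two models separately, while the estimator uses their joint hull. Large elements of $F$ and $G$ can nearly cancel, so the local size of the hull is not obviously controlled by the local sizes of its parts. We control it using the regular ellipsoids of Pisier (1989) and Vritsiou (2024).

Efficiency cannot be weakened to root-$n$ consistency in the equivalence of statements 1 and 2. Let $F$ require $f=0$ on the first half of the sample and let $G$ require $g=0$ on the second half, both within the ball $10\sqrt n\,\mathbb B$. Each model alone gives a root-$n$ estimator. Now draw the nuisance values in one of two ways, with independent standard normal $\xi_i$:

| Correct model | $(\theta,\tau^2,\sigma^2)$ | $(g_i,f_i)$, first half | $(g_i,f_i)$, second half |
|---|---|---|---|
| Outcome | $(0,1,7)$ | $(\sqrt2\,\xi_i,\ 0)$ | $(\xi_i,\ 2\xi_i)$ |
| Treatment | $(1,2,1)$ | $(\xi_i,\ -3\xi_i)$ | $(0,\ \sqrt8\,\xi_i)$ |

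In both rows the pairs $(T_i,Y_i)$ are independent centered Gaussians. Their two variances and covariance are $(3,7,0)$ in the first half and $(2,11,2)$ in the second. No estimator is consistent under both models.

## 4 Valid inference in finite samples

The same construction gives coverage without asymptotics. For a compact symmetric convex set $C$, such as the hull in Section 2.3, define

$$|x|_*=\sup\{\langle w,x\rangle:|w|\le1,\ H_C(w)\le1\},\qquad\omega=E|\xi|_*.$$

Here and in Section 5 we assume known bounds on the variances, which we take to be $\sigma,\tau\in[1,2]$. Fix $M\ge2$, put $\kappa=2(M+2)$, and let

$$Q_*(t)=|Y-(t-\kappa)T|_*-|Y-(t+\kappa)T|_*,\qquad I=\{t:|Q_*(t)|\le2\kappa(1+2z)\}.$$

Convexity makes $Q_*$ nonincreasing, so $I$ is an interval.

**Theorem 2:** *Assume Equation 1 with $\sigma,\tau\in[1,2]$. There is a constant $c_1$, depending only on $M$ and $\alpha$, such that the following hold for every $n$ and every compact symmetric convex $C$.*

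*(a) If $f\in C$ or $g\in C$, then $P(\theta\in I)\ge1-\alpha$. The other vector is unrestricted.*

*(b) If in addition $|f|_*\le M\omega$ and $\omega\ge c_1$, then $I\subset[\theta-c_1/\omega,\ \theta+c_1/\omega]$ with probability at least $1-\alpha$.*

*(c) If $\omega\ge c_1$, every estimator errs by at least $1/(40\omega)$ with probability at least $1/4$ at some distribution with $f\in C$ and $|g|_*\le2\omega$. The same is true at some distribution with $g\in C$ and $|f|_*\le2\omega$.*

The proof is in Appendix B. When $F=G=C$ and the conditions of (b) hold, the minimax rate is therefore $1/\omega$, whether or not the analyst is told which model is right. This includes rates slower than $n^{-1/2}$. When $f\in C$, the proof of (a) conditions on $T$, so that half of the statement also applies to binary treatments.

## 5 Confounder selection

A spike and slab model is not convex. It is a union of models $C_\gamma$, one for each candidate set of confounders $\gamma\in\Gamma$. Suppose each $C_\gamma$ is compact, symmetric and convex, and $|\Gamma|\le e^K$ with $K\ge1$. For $S\subset\Gamma$ let $C_S$ be the convex hull of the corresponding models, and put

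$$W_K=\max_{1\le|S|\le5}W(C_S,\sqrt K),\qquad B=K+W_K.$$

**Theorem 3:** *Assume Equation 1 with $|\theta|\le1$ and $\sigma,\tau\in[1,2]$. Let $f$, $g$ and all models lie in $M\sqrt n\,\mathbb B$, where $M\ge2$. There are positive constants $c_0,c_1,c_2$, depending only on $M$ and $\alpha$, such that the following hold.*

*(a) If $B\le c_0\sqrt{nK}$, there is an estimator $\tilde\theta$ such that, whenever $f$ or $g$ belongs to $\bigcup_\gamma C_\gamma$,*

$$P\left\{|\tilde\theta-\theta|\le c_1\left(n^{-1/2}+B/n\right)\right\}\ge1-\alpha.$$

*(b) Let $C\subset M\sqrt n\,\mathbb B$ be any compact symmetric convex set that contains a vector of length $\sqrt K$ and satisfies $K+10W(C,\sqrt K)\le c_0\sqrt{nK}$. There is a family of $\lfloor e^K\rfloor$ orthogonal images of $C$ with $W_K\le10W(C,\sqrt K)$ and the following property. Every estimator errs by at least $c_2(n^{-1/2}+B/n)$ with probability at least $1/4$ at some distribution with $f\in\bigcup_\gamma C_\gamma$, and also at some distribution with $g\in\bigcup_\gamma C_\gamma$.*

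Appendix C gives the estimator and the proof. The width is evaluated at radius $\sqrt K$, which reflects only the uncertainty about which model to use. The usual rate for estimating the nuisance vector involves the larger radius that solves $\rho^2=K+W(C,\rho)$.

The estimator computes a statistic for every pair of models and takes a minimum of maxima. Pairwise comparisons were used to estimate linear functionals over unions of convex sets by Cai & Low (2004) and Juditsky & Nemirovski (2020). Here all pairs that contain the true model share one leading error term, so that only their remainders pay for the search. The term $K/n$ in the lower bound is familiar from sparse regression (Cai & Guo, 2017). Our proof uses the soft covering idea of Wyner (1975).

## 6 Illustration of the gain over rate conditions

The width bounds used in this section are proved in Appendix D.

*Additive models.* Let both models consist of an intercept plus $\sum_{j=1}^pf_j(X_j)$, where each $f_j$ has total variation at most one and the mean square is bounded. For any design, statement 3 of Theorem 1 holds if $p^3\log n=o(n)$. With independent uniform covariates, the minimax squared estimation error of such models is at least of order $pn^{-2/3}$ (Raskutti *et al.*, 2012). The product condition therefore stops at $p\approx n^{1/6}$ even when both models are right. Our interval remains efficient and doubly robust up to $p\approx n^{1/3}$.

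*Sparse additive models.* If only $s$ of the $p\to\infty$ components are present, then $B\lesssim s\log p+s(n\log n\log p)^{1/4}$. Theorem 3 gives a doubly robust root-$n$ estimator whenever this bound is $O(\sqrt n)$.

*Arbitrary classes.* Let $\mathcal H\subset M\sqrt n\,\mathbb B$ be compact, and put $\rho=\sqrt n\,\eta\ge1$. Suppose $e^{\rho^2}$ balls of radius $\rho$ centered in $\mathcal H$ cover it, and that

$$E\sup\{|\langle\xi,h-h_0\rangle|:h\in\mathcal H,\ |h-h_0|\le\rho\}\le\rho^2\quad\text{for all }h_0\in\mathcal H.$$

These are standard conditions for estimation at rate $\eta$. If $\eta$ is below a small constant, Theorem 3 gives error $O(n^{-1/2}+\eta^2)$ whenever $f$ or $g$ lies in $\mathcal H$. Within Equation 1, the squared rate thus needs neither convexity nor knowledge of which model is right.

## 7 Discussion

For convex models in the Gaussian partially linear setting, efficient doubly robust inference requires exactly what efficient inference from each model requires separately. The requirement is a geometric condition on each model that can be evaluated by simulation. The estimator needs only repeated convex penalized fits.

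The results have several limits. We assume a constant linear effect and identity links. Protection through the treatment model uses the symmetry of the treatment error, so it does not cover binary treatments. The estimator in Theorem 3 searches over pairs of models and is not computationally efficient. That theorem is sharp for the least favorable orientation of a model, and a particular family may be easier. Whether statements 1 and 2 of Theorem 1 are equivalent for all nonconvex models remains open.

## Appendix A: Proof of Theorem 1

Throughout the appendices we use standard Gaussian tools: concentration, isoperimetry, the Poincaré inequality, and the inequalities of Sudakov and Chevet (see, e.g., Vershynin, 2018). For a closed symmetric convex set $A$ we use the duality formula (Rockafellar, 1970, Corollary 16.4.1)

$$H_{A\cap r\mathbb B}(x)=\min_u\{H_A(x-u)+r|u|\}.\tag{7}$$

Let $N(A,A')$ be the least number of translates of $A'$ that cover $A$. The next result is due to Pisier (1989) for symmetric bodies and to Vritsiou (2024) in general.

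*Regular ellipsoids.* There are absolute constants $c,\beta,t_0>0$ such that every convex body $A\subset\mathbb R^n$ admits a centered ellipsoid $\mathcal E$ with

$$\max\{N(A,t\mathcal E),\,N(\mathcal E,tA)\}\le\exp(cnt^{-\beta})\quad\text{for all }t\ge t_0.\tag{8}$$

**Lemma 1:** *Statement 3 implies $W(C,1)=o(\sqrt n)$.*

*Proof:* Fix $\eta\in(0,1/4)$. We first show that, for large $n$, there are a finite set $\Lambda$ and a subspace $V$ with

$$F\subset\Lambda+V+\eta\mathbb B,\qquad\log|\Lambda|\le\eta n,\qquad\dim V\le\eta n.\tag{9}$$

Let $A=F+n^{-1}\mathbb B$. For $n\ge4$, any nonempty set $A\cap(x+\mathbb B/4)$ lies within distance $1/n$ of $F\cap(f_0+\mathbb B)$ for some $f_0\in F$. Sudakov's inequality then gives, for each fixed $a>0$,

$$\sup_x\log N\big(A\cap(x+\mathbb B/4),\,a\mathbb B\big)=o(n).\tag{10}$$

Take $\mathcal E$ from Equation 8 and fix $t\ge\max(1,t_0)$ with $ct^{-\beta}\le\eta/2$. Let $V$ be spanned by the axes of $\mathcal E$ of half-length at least $\eta/t$. Then $t\mathcal E\subset V+\eta\mathbb B$, so the bound on $N(A,t\mathcal E)$ supplies $\Lambda$.

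To bound $\dim V$, put $\rho=\eta/t^2$. The ball $V\cap\rho\mathbb B$ lies in $\mathcal E/t$, so $e^{\eta n/2}$ translates of $A$ cover it. By Equation 10 it is covered by $e^{\eta n/2+o(n)}$ balls of radius $\rho/2$. Comparing volumes shows that at least $2^{\dim V}$ such balls are needed. This proves Equation 9, and the same argument applies to $G$.

Choose $f_1\in F$ and $g_1\in G$. Then

$$C\subset(F-F)+(G-G)+\operatorname{span}(f_1,g_1)\subset\Lambda'+V'+4\eta\mathbb B,$$

where $\log|\Lambda'|\le4\eta n$ and $\dim V'\le2\eta n+2$. Let $P$ project onto $V'$. For $h\in C\cap\mathbb B$, the vector $(I-P)h$ is within $4\eta$ of a point of $(I-P)\Lambda'$ of norm at most two. Hence

$$W(C,1)\le\sqrt{2\eta n+2}+4\eta\sqrt n+2\sqrt{8\eta n}.$$

Since $\eta$ is arbitrary, the lemma follows. ∎

**Lemma 2:** *For $h\in C$ and all $x$, $|w(x+h)-w(x)|^2\le2b$. If $W(C,1)=o(\sqrt n)$, then $b=o(\sqrt n)$, and for fixed $M$ and bounded $s$,*

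$$E\sup_{|x|\le M\sqrt n}|w(x+s\xi)-w(x)-s\xi|^2=o(n).$$

*Proof:* A projection onto a convex set satisfies $|w(x+h)-w(x)|^2\le\langle w(x+h)-w(x),h\rangle$, and the right side is at most $2b$. The claim about $b$ follows from its definition.

Let $m=H_{C\cap\mathbb B}(\xi)$, so that $m=O_P(1+W(C,1))$ and $\rho=|s|m/b=o_P(1)$. By Equation 7, $\xi=v+u$ with $H_C(v)\le m$ and $|u|\le m$. If $\rho\le1$ and $y\in\mathcal W$, then $(1-\rho)y\pm sv\in\mathcal W$. Therefore

$$\operatorname{dist}(y\pm s\xi,\mathcal W)\le\rho|y|+|s|m.\tag{11}$$

Put $x'=x+s\xi$ and $d=w(x)+s\xi-w(x')$. Since $d=\{x'-w(x')\}-\{x-w(x)\}$,

$$|d|^2=\langle x'-w(x'),\,w(x)+s\xi-w(x')\rangle+\langle x-w(x),\,w(x')-s\xi-w(x)\rangle.$$

Now $\langle x-w(x),y-w(x)\rangle\le0$ for $y\in\mathcal W$, and both $|w(x)|$ and $|x-w(x)|$ are at most $|x|$. It follows that

$$|d|^2\le|x'|\operatorname{dist}(w(x)+s\xi,\mathcal W)+|x|\operatorname{dist}(w(x')-s\xi,\mathcal W).$$

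By Equation 11 this is $o_P(n)$ uniformly in $|x|\le M\sqrt n$. The bound $|d|\le2|s||\xi|$ gives uniform integrability. ∎

### Statement 3 implies statement 2

By Lemma 1 we may use Lemma 2. Passing to subsequences, we may assume that the same model is right for all $n$. Let $Q(t)=\{\ell(t-1)-\ell(t+1)\}/2$, a nonincreasing function with root $\hat\theta$, and let $J=\langle T,w(T)\rangle$.

Lemma 2 gives $w(T)=w(g)+\nu+o_P(\sqrt n)$ in norm, and similarly for $U$. Hence

$$J\ge|w(T)|^2\ge n\tau^2-o_P(n),\qquad|w(U)|^2\ge n\sigma^2-o_P(n).$$

All three quantities are $O_P(n)$. Also

$$-Q'(\theta)=\tfrac12\langle T,\,w(T+U)+w(T-U)\rangle,\qquad|Q'(t)-Q'(\theta)|\le|t-\theta|\,|T|^2.$$

Suppose $f\in F$. Then $Q(\theta)$ is within $b$ of $D(\varepsilon)=\{\Phi(T+\varepsilon)-\Phi(T-\varepsilon)\}/2$. Given $T$, the function $D(\varepsilon)-\langle w(T),\varepsilon\rangle$ is odd and so has mean zero. Its gradient is

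$$\tfrac12\{w(T+\varepsilon)+w(T-\varepsilon)\}-w(T).$$

On the event $|T|\le M\sqrt n$ this has mean squared norm $o(n)$ by Lemma 2. The Poincaré inequality yields

$$Q(\theta)=\langle w(T),\varepsilon\rangle+o_P(\sqrt n).\tag{12}$$

Lemma 2 also gives $w(T\pm U)=w(T)\pm\varepsilon+o_P(\sqrt n)$ and $w(U)=\varepsilon+o_P(\sqrt n)$. Thus $-Q'(\theta)=J+o_P(n)$ and $|w(U)|^2=n\sigma^2+o_P(n)$.

Suppose instead $g\in G$. Since $\Phi$ is even, the same argument conditional on $U$ gives

$$Q(\theta)=\langle w(U),\nu\rangle+o_P(\sqrt n).$$

Now $w(T\pm U)=\nu\pm w(U)+o_P(\sqrt n)$ and $w(T)=\nu+o_P(\sqrt n)$. Again $-Q'(\theta)=J+o_P(n)$, and $|w(T)|^2=n\tau^2+o_P(n)$.

In both cases $Q(\theta-n^{-1/4})>0>Q(\theta+n^{-1/4})$ with probability tending to one. Monotonicity and the mean value theorem give $\hat\theta-\theta=Q(\theta)/J+o_P(n^{-1/2})$. Consequently $|w(Y-\hat\theta T)-w(U)|=O_P(1)$ and $\hat s=O_P(n^{-1/2})$. Up to $o_P(1)$, the ratio $(\hat\theta-\theta)/\hat s$ equals

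$$\frac{\langle w(T),\varepsilon\rangle}{\sigma|w(T)|}\ \text{ if }f\in F,\qquad\frac{\langle w(U),\nu\rangle}{\tau|w(U)|}\ \text{ if }g\in G.$$

Each is exactly standard normal by independence.

If both models hold, $w(T)-\nu$ has norm $o_P(\sqrt n)$ and is independent of $\varepsilon$. Equation 12 becomes $Q(\theta)=\langle\nu,\varepsilon\rangle+o_P(\sqrt n)$, while $J=n\tau^2+o_P(n)$ and $\sqrt n\,\hat s=\sigma/\tau+o_P(1)$. This gives Equation 6.

### The remaining implications

Statement 2 clearly implies statement 1. To show that statement 1 implies statement 3, suppose $W(F,1)/\sqrt n$ does not tend to zero.

For $f_0\in F$, let $h(\xi)$ be a measurable maximizer of $\langle\xi,h\rangle$ over $(F-f_0)\cap\mathbb B$. The maximum is a 1-Lipschitz function of $\xi$. We can therefore choose $f_0$ and a subsequence so that $\langle\xi,h(\xi)\rangle/\sqrt n\to a>0$ in probability. Fix $g_0\in G$. With independent standard Gaussian $\xi,\nu,\varepsilon$, let $T=g_0+\xi+\nu$ and consider

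$$P_0:\ Y=f_0+\varepsilon,\qquad\qquad P_1:\ Y=f_0+h(\xi)+\varepsilon.$$

Under $P_0$ both models hold, with $\theta=0$, $\tau^2=2$ and $\sigma=1$. Any efficient interval then has endpoints

$$(Z\pm z)/\sqrt{2n}+o_P(n^{-1/2}),\qquad Z=\langle T-g_0,\,Y-f_0\rangle/\sqrt{2n}.$$

Since $|h|\le1$, the likelihood ratio of $P_1$ to $P_0$ has second moment at most $e$. The same expansion therefore holds under $P_1$. There $Z\Rightarrow\mathcal N(a/\sqrt2,1)$, so the probability of covering zero tends to a limit below $1-\alpha$.

Given $\xi$, the law $P_1$ satisfies Equation 1 with $\theta=0$, $f\in F$, $g=g_0+\xi$ and unit variances. Since $P(|\xi|\le2\sqrt n)\to1$, coverage fails along some regular sequence with $f\in F$. Exchanging the roles of $T$ and $Y$, which is possible at $\theta=0$, proves the claim for $G$. ∎

## Appendix B: Proof of Theorem 2

Note that $|x|_*\le|x|$ for all $x$, and $|h|_*\le1$ for $h\in C$.

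**Part (a).** We have $Q_*(\theta)=|U+\kappa T|_*-|U-\kappa T|_*$. If $f\in C$, deleting $f$ changes this by at most two. Given $T$, what remains is an odd 4-Lipschitz function of $\varepsilon/\sigma$. Its median is zero, so by Gaussian isoperimetry it exceeds $4z$ in absolute value with probability at most $\alpha$.

If $g\in C$, deleting $g$ costs at most $2\kappa$. Given $U$, what remains is an odd $4\kappa$-Lipschitz function of $\nu/\tau$, and the same argument applies.

**Part (b).** Obtain $(U^\circ,T^\circ)$ from $(U,T)$ by deleting one of $f,g$ that lies in $C$. The function $\psi(a)=E|U^\circ+aT^\circ|_*$ is convex. It is even because one of the two independent vectors is symmetric.

We have $\psi(0)\le(M+2)\omega=\kappa\omega/2$. Also $\psi(\kappa)\ge\kappa\omega$, because $|x+\kappa\nu|_*+|x-\kappa\nu|_*\ge2\kappa|\nu|_*$ for all $x$. For $0<\delta\le\kappa$, convexity gives

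$$EQ_*(\theta-\delta)\ge\psi(\kappa+\delta)-\psi(\kappa-\delta)-2\kappa\ge\delta\,\frac{\psi(\kappa)-\psi(0)}{\kappa}-2\kappa\ge\frac{\delta\omega}2-2\kappa.$$

The same bound holds for $-EQ_*(\theta+\delta)$. Both variables are $8\kappa$-Lipschitz in the standardized errors. Take $\delta=c_1/\omega\le1$ with $c_1$ large. By concentration, $Q_*(\theta-\delta)$ and $-Q_*(\theta+\delta)$ both exceed $2\kappa(1+2z)$ with probability at least $1-\alpha$. Monotonicity completes the proof.

**Part (c).** Equation 7, applied to the polar set of $C$, gives $|\xi|_*=\min_h\{|\xi-h|+\|h\|_C\}$. Let $h(\xi)$ be a minimizer and put $\delta=1/(10\omega)$. Set $\theta=0$ and $\sigma=\tau=1$. Take $(g,f)=(\xi,\delta h(\xi))$ if $|\xi|_*\le2\omega$, and $(g,f)=(0,0)$ otherwise. In the first case $f\in C$ and $|f-\delta\xi|\le1/5$.

The total variation distance between $\mathcal N(x,I)$ and $\mathcal N(x',I)$ is at most $|x-x'|/2$. The law of $(T,Y)$ is thus within $1/10+e^{-\omega^2/2}\le1/2$ of the law of $(\xi+\nu,\ \delta\xi+\varepsilon)$. The latter is Equation 1 with $f=g=0$, $\theta=\delta/2$, $\tau^2=2$ and $\sigma^2=1+\delta^2/2$. Under one of the two laws, any estimator errs by at least $\delta/4$ with probability at least $1/4$.

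For the treatment model, exchange $f$ and $g$. The comparison law is then that of $(\delta\xi+\nu,\ \xi+\varepsilon)$. It has slope $\delta/(1+\delta^2)\ge\delta/2$ and admissible variances. ∎

## Appendix C: Proof of Theorem 3

Since $B\ge K\ge1$, the assumption gives $K\le c_0^2n$. Taking $c_0$ small therefore also makes $n$ large. Sets $S$ have at most five elements, so there are at most $e^{5K}$ of them. Constants in $\lesssim$ depend on $M$ and $\alpha$ but not on $c_0$.

### Construction of the estimator

Let $L\ge2$ be a large constant, chosen before $c_0$. Define

$$m(x)=\max_SH_{C_S\cap\sqrt K\mathbb B}(x),\qquad\mathcal W_0=\{m\le LB\},\qquad\mathcal W_S=\{H_{C_S}\le5LB\},\qquad R=5LB/\sqrt K.$$

Then $m$ is a seminorm and $R\le5Lc_0\sqrt n$. Let $w_S$ be the projection onto $\mathcal W_S$, and let $\Phi_S$ be the corresponding maximum in Equation 3. Equation 7 and scaling give, respectively,

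$$m(x)\le5LB\ \Longrightarrow\ \operatorname{dist}(x,\mathcal W_S)\le R,\qquad\qquad H_{C_S}(x)\le M\sqrt{n/K}\;m(x).\tag{13}$$

Write $U_t=Y-tT$.

- Say that $T$ *fits* if $T=h+w$ with $h\in C_{S_T}$, $|S_T|=1$ and $m(w)\le LB$.
- Say that $U_t$ *fits* if $U_t=h+w$ with $h\in3C_{S_U}$, $|S_U|\le2$ and $m(w)\le3LB$.

In each case fix a decomposition as a measurable function of that vector alone. For $\gamma,\gamma'\in\Gamma$ define $q(\gamma,\gamma')$ as follows.

1. If $T$ does not fit, project it onto $\mathcal W_0$ to get $w$, and set $q=\langle w_{\{\gamma,\gamma'\}}(w),U_t\rangle$.
2. If $T$ fits and $U_t$ does not, project $U_t$ onto $\mathcal W_0$ to get $w$, and set $q=\langle w_{\{\gamma,\gamma'\}}(w),T\rangle$.
3. If both fit, set $q=\{\Phi_S(T+U_t)-\Phi_S(T-U_t)\}/2$, where $S=S_T\cup S_U\cup\{\gamma,\gamma'\}$.

Let $Q(t)=\min_\gamma\max_{\gamma'}q(\gamma,\gamma')$ and $r_n=n^{-1/2}+B/n$. The estimator $\tilde\theta$ is the largest $t\in(-1+r_n\mathbb Z)\cap[-1,1]$ with $Q(t)>0$, or $-1$ if there is none.

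### Proof of the upper bound

By concentration and a union bound over $S$, there is a constant $A$, depending only on $\alpha$, such that the following event $\Omega$ has probability at least $1-\alpha/2$:

- $m(\nu),m(\varepsilon)\le AB$ and $0.9n\le|\nu|^2,|\varepsilon|^2\le9n$;
- the inner products $\langle\nu,\varepsilon\rangle$, $\langle\nu,f\rangle$, $\langle\nu,g\rangle$, $\langle\varepsilon,f\rangle$ and $\langle\varepsilon,g\rangle$ are at most $n/100$ in absolute value.

Take $L\ge4A$. Fix a grid point $t$ and put $\delta=\theta-t\in[-2,2]$.

*Step 1: a common representation.* We label the pair $\{T,U_t\}$ as $\{Z,Z'\}$ so that

$$Z=h_*+\zeta+\delta V,$$

where $h_*\in C_{\gamma_*}$ and $\zeta$ is an isotropic Gaussian vector, independent of $Z'$, with coordinate variance at most four.

- *Outcome case*, $f\in C_{\gamma_*}$. Take $Z=U_t$, $Z'=V=T$ and $\zeta=\varepsilon$. Write $e=\nu$.
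- *Treatment case*, $g\in C_{\gamma_*}$. Write $e=\varepsilon+\delta\nu$ and $\lambda=\tau^2/(\sigma^2+\delta^2\tau^2)$, so that $\lambda\in[1/8,4]$ and $|\delta|\lambda\le1$. Take $Z=T$, $Z'=U_t=f+\delta g+e$, $V=\lambda e$ and $\zeta=\nu-\delta\lambda e$. Then $\zeta$ is uncorrelated with $e$, hence independent of $Z'$.

On $\Omega$ we have $m(e)\le3AB$, $\zeta\in\mathcal W_0$ and $\langle Z',e\rangle\ge n/2$. In the treatment case $T$ fits. In the outcome case, if $T=h+w$ fits, then $U_t=(f+\delta h)+(\varepsilon+\delta w)$ fits.

Thus, on $\Omega$, rule 3 is used exactly when $Z'$ fits. Otherwise the statistic is linear in $Z$, with weights built from $Z'$. Let $w$ be the residual in the fit of $Z'$ if it fits, and its projection onto $\mathcal W_0$ if not. Then $w$ depends only on $Z'$. On $\Omega$, the norms of $Z'$, $V$ and $w$ are $O(\sqrt n)$, with constants depending only on $M$.

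*Step 2: on $\Omega$, $\langle w,V\rangle\ge n/200$.* If $Z'$ does not fit, we use $(L/3A)e\in\mathcal W_0$ and the projection inequality. For large $L$ they give

$$\langle Z'-w,e\rangle\le(3A/L)\langle Z'-w,w\rangle\le(3A/L)|Z'|^2\le n/4.$$

If $Z'$ fits, Equation 13 gives $\langle Z'-w,e\rangle\le9AMc_0n\le n/4$. Either way $\langle w,e\rangle\ge n/4$, which settles the treatment case.

In the outcome case it follows that $|w|^2\ge n/144$. Moreover $\langle w,T-w\rangle$ is nonnegative if $T$ does not fit, and is at least $-LMc_0n$ by Equation 13 if it does. The claim follows for small $c_0$.

*Step 3: expansion.* We claim that on $\Omega$, for every $\gamma'$,

$$\big|q(\gamma_*,\gamma')-\langle w,\zeta\rangle-\delta\langle w,V\rangle\big|\le5LB+3R|\delta||V|+\max_S|D_S(\zeta)|,\tag{14}$$

where the $D_S$ are odd $3R$-Lipschitz functions determined by $Z'$. If $Z'$ does not fit, this follows from $|w_S(w)-w|\le R$, with $D_S(y)=\langle w_S(w)-w,y\rangle$.

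For the other case we need the implication

$$x=h+v,\quad h\in3C_S,\quad m(v)\le5LB\quad\Longrightarrow\quad|w_S(x)-v|\le3R.\tag{15}$$

To prove it, choose $v^\circ\in\mathcal W_S$ within $R$ of $v$, and put $d=v^\circ-w_S(x)$. The projection inequality gives $|d|^2\le\langle v^\circ-x,d\rangle\le R|d|+30LB$. Since $30LB\le R^2$, we get $|d|\le2R$, which proves Equation 15.

Now let $Z'$ fit, and let $S$ contain the models used in its fit. Take $y\in\mathcal W_0$ and $|u|\le|\delta|$. The two vectors $Z'\pm(y+uV)$ satisfy the hypothesis of Equation 15. In the outcome case $v=(1\pm u)w\pm y$. In the treatment case $v=w\pm(y+uV)$. In both cases the two values of $v$ average to $w$. Hence the odd function

$$\Psi_S(x)=\tfrac12\{\Phi_S(Z'+x)-\Phi_S(Z'-x)\}$$

satisfies $|\nabla\Psi_S(y+uV)-w|\le3R$. For $u=0$ this does not require $\Omega$.

It follows that $\Psi_S(y)-\langle w,y\rangle$ is $3R$-Lipschitz on the symmetric convex set $\mathcal W_0$. Extend it to $\mathbb R^n$ with the same constant, and let $D_S$ be the odd part of the extension. Set $D_S=0$ for all other $S$.

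The statistic is $q(\gamma_*,\gamma')=\Psi_S(Z)$ for some such $S$ containing $\gamma_*$. Deleting $h_*$ costs at most $5LB$. Integrating the gradient from $\zeta$ to $\zeta+\delta V$ then proves Equation 14.

*Step 4: conclusion.* Because $q$ is symmetric,

$$\min_{\gamma'}q(\gamma_*,\gamma')\le Q(t)\le\max_{\gamma'}q(\gamma_*,\gamma').$$

So Equation 14 also holds for $Q(t)$. Given $Z'$, outside an event of probability $4e^{-j^2/2}$,

$$|\langle w,\zeta\rangle|\le2j|w|,\qquad\max_S|D_S(\zeta)|\le6R(\sqrt{10K}+j).$$

On $\Omega$ and outside this event,

$$|Q(t)-\delta\langle w,V\rangle|\lesssim B+j\sqrt n+c_0|\delta|n.$$

By Step 2, for small $c_0$ there is a constant $c$ such that $Q(t)$ has the sign of $\delta$ whenever $j=|\delta|/(cr_n)\ge1$. Sum the exceptional probabilities over grid points with $|\delta|\ge J_0r_n$. The total is at most $8\sum_{i\ge0}\exp\{-(J_0+i)^2/(2c^2)\}$, which is below $\alpha/2$ for large $J_0$. When all these signs are correct, $|\tilde\theta-\theta|\le(J_0+1)r_n$. ∎

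### Proof of the lower bound

Write $W=W(C,\sqrt K)$ and $N=\lfloor e^K\rfloor$. Let $C_j=O_jC$ for independent Haar orthogonal matrices $O_1,\dots,O_N$.

*Step 1: the width of the family.* For a matrix $O$ put $Z(O)=\max\langle x,Ox'\rangle$, the maximum being over $x,x'\in C\cap\sqrt K\mathbb B$. A standard Gaussian matrix has polar decomposition $\Xi=OP$, with $O$ Haar, $P$ independent of $O$, and $EP=a_nI$. We have $E\operatorname{tr}P^2=n^2$ and $E\operatorname{tr}P^4\le3n^3$, so Hölder's inequality gives $a_n\ge\sqrt{n/3}$.

Jensen's inequality, Chevet's inequality and Gaussian concentration yield, for $s>0$ and an absolute constant $c$,

$$Ee^{sa_nZ(O)}\le Ee^{sZ(\Xi)}\le\exp\big(cs\sqrt K\,W+s^2K^2/2\big).$$

Since $W\le c_0\sqrt{nK}$, for small $c_0$ this gives $P\{Z(O)>K/8\}\le e^{-n/1536}$. So with probability at least $0.9$, $Z(O_i^\top O_j)\le K/8$ for all $i\ne j$.

On this event take $h\in C_S$ with $|h|\le\sqrt K$, and write $h=\sum_{j\in S}h_j$ with $h_j\in C_j$. Let $h_i$ be the longest summand. If $|h_i|>\sqrt K$, scaling gives $|\langle h_i,h_j\rangle|\le|h_i|^2/8$ for $j\neq i$. Then $\langle h,h_i\rangle\ge|h_i|^2/2$, so $|h_i|\le2\sqrt K$. Therefore $W_K\le5W(C,2\sqrt K)\le10W$.

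*Step 2: reductions.* The lower bound of order $n^{-1/2}$ follows from two points with $f=g=0$. It suffices when $K$ is bounded, because then $B\lesssim\sqrt n$. Assume from now on that $K$ exceeds a large absolute constant, and put $r=\sqrt K/2$.

If $x_1,\dots,x_N$ are independent and identically distributed with $|x_j|^2\le K/2$, then

$$E\,\mathrm{TV}\Big(N^{-1}\textstyle\sum_j\mathcal N(x_j,I),\ E\,\mathcal N(x_1,I)\Big)\le\tfrac12\big(e^{K/2}/N\big)^{1/2}.\tag{16}$$

Indeed, the likelihood ratio of $\mathcal N(x_j,I)$ to $\mathcal N(0,I)$ has second moment at most $e^{K/2}$, and Cauchy–Schwarz applies.

*Step 3: the case $W\ge K$.* Let $W_r=W(C,r)\ge W/2$ and $\mu=W_r/(4\sqrt n)$. Outside an event of probability $e^{-K/8}+e^{-n/2}$, we have $H_{C\cap r\mathbb B}(\xi)\ge W_r/2$ and $|\xi|\le2\sqrt n$. So for all unit vectors $v$ outside a set of at most that uniform measure, we can choose $h(v)\in C\cap r\mathbb B$ with $\langle v,h(v)\rangle=\mu$. Put $h(v)=0$ on the exceptional set.

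Consider the prior with $\theta=0$, unit variances, $j$ uniform on $\{1,\dots,N\}$, and

$$g=\xi,\qquad f=O_j\,h(O_j^\top\xi/|\xi|)\in C_j.$$

Apply Equation 16 given $\xi$. At a small average cost in total variation, we may replace $O_j$ by a fresh Haar matrix $O$.

Condition on a nonexceptional $v=O^\top\xi/|\xi|$. By rotation invariance $\xi$ is still standard Gaussian, and $f=\mu e_1+\mu'e_2$ with $\mu^2+\mu'^2\le r^2$. Here $\mu'$ depends only on $v$, and $(e_1,e_2)$ can be realized by orthonormalizing $\xi$ and an independent copy $\xi'$. Thus

$$E\big|f-(\mu\xi+\mu'\xi')/\sqrt n\big|\lesssim r/\sqrt n\le c_0.$$

After replacing $f$ by $(\mu\xi+\mu'\xi')/\sqrt n$, the pairs $(T_i,Y_i)$ are independent centered Gaussians. Their variances are $2$ and $1+(\mu^2+\mu'^2)/n$, and their covariance is $\mu/\sqrt n$. This is Equation 1 with $f=g=0$, admissible variances, and slope $\mu/(2\sqrt n)\ge W/(16n)$.

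Exchanging $T$ and $Y$ gives the construction for the treatment model. Its comparison law has admissible variances and a slope at least as large.

*Step 4: the case $W<K$.* Choose $h\in C$ of length $r$. Take $\theta=0$, unit variances and $f=g=O_jh$ with $j$ uniform. Apply Equation 16 in $\mathbb R^{2n}$, and then replace $Oh$ by $r\xi/\sqrt n$ at a cost $\lesssim c_0$. The result is Equation 1 with $f=g=0$, admissible variances, and slope $r^2/(n+r^2)\ge K/(8n)$.

*Step 5: conclusion.* Restricting the prior in Step 3 to $|\xi|\le2\sqrt n$ makes it admissible at a negligible cost. For large $K$ and small $c_0$, the total variation errors average less than $1/100$ over $O_1,\dots,O_N$. Some choice of these matrices therefore satisfies Step 1 and has total variation error below $1/2$.

For that choice, a prior with $\theta=0$ and a prior with $\theta\ge\max(K,W)/(16n)$ give data laws within $1/2$ of each other. The testing argument of Appendix B completes the proof. ∎

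## Appendix D: Width bounds for Section 6

*Additive models.* Consider $s$ components of total variation at most one. Order the units by $X_j$. The vector of values of $f_j$ is a constant plus an element of the symmetric convex hull of the $n$ indicators of initial segments.

Cut this ordering into $k\le n$ blocks of size at most $2n/k$. Each indicator is a blockwise constant vector plus an indicator of at most $2n/k$ units. The blockwise constant vectors for all $s$ covariates span a space of dimension at most $sk$. Splitting $\xi$ into its projection onto that space and the remainder gives

$$W(F,r)\le r\sqrt{sk}+2s\sqrt{n\log(2n)/k}.$$

For the first example take $r=1$, $s=p$ and $k=\lceil\sqrt{pn\log n}\rceil$. Then $W(F,1)\lesssim(p^3n\log n)^{1/4}$, which is $o(\sqrt n)$ when $p^3\log n=o(n)$.

For the second example take $K=s\log p$, and note that each $C_S$ involves at most $5s$ components. The choices $r=\sqrt K$ and $k=\lceil\sqrt{n\log n/\log p}\rceil$ give the stated bound. If $B=O(\sqrt n)$, the condition of Theorem 3 eventually holds because $K\to\infty$.

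*Arbitrary classes.* Let $h_\gamma$ be the centers of the cover, let $C_\gamma$ be the symmetric convex hull of $\mathcal H\cap(h_\gamma+\rho\mathbb B)$, and take $K=\rho^2$. Each $h\in C_S$ is a sum $v+u$. Here $v$ lies in the span of at most five centers, and $u$ lies in the symmetric convex hull of the differences from those centers, so $|u|\le\rho$. If $|h|\le\rho$, then $|v|\le2\rho$. Hence $W_K\le2\sqrt5\,\rho+5\rho^2$ and $B\le11n\eta^2$. The condition of Theorem 3 holds once $\eta\le c_0/11$. ∎
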